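\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\eps}{\epsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\nS}[1]{\|#1\|_{\Sigma}}
\newcommand{\Lt}{\widetilde{\theta}}
\newcommand{\bpsi}{\bar\psi}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator*{\minimize}{minimize}

\title{The Exact Worst-Case Error of Local Minima of\\ High-Dimensional Trimmed Regression Estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trimmed regularized M-estimators for high-dimensional regression with Gaussian design, when a fraction $\eps$ of the responses is arbitrary. Yang, Lozano and Aravkin bounded the error of a local minimum under conditions that involve the outliers and the local minimum itself. For sparse Least Trimmed Squares (LTS) their contamination term is $\sqrt{\eps\log p}$, with a constant that grows with the size of the outliers. We remove these conditions and determine the exact worst case. For possibly non-convex residual losses, any norm penalty and any noise law, the largest error over all stationary points and all corruptions converges to the value of a dimension-free variational problem, at every continuity point of that value. We solve this problem for LTS with Gaussian noise and fixed outlier positions. With $25\%$ trimming, all local minima stay bounded below $\eps\approx0.201$, and arbitrarily distant ones can be planted above it. Below the threshold, every stationary point of sparse LTS has error $O(\sqrt{k\log p/n}+\eps)$.
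\end{abstract}

\section{Introduction}

Trimming is among the oldest defenses against outliers: a model is fitted only to the $h$ observations out of $n$ that it explains best. Least Trimmed Squares (LTS) \cite{R84} and its $\ell_1$-penalized version \cite{ACG} have high breakdown points. That property belongs to the global minimizer of a non-convex program, however, while algorithms return local minima. A theory of the estimators that are actually computed has to cover all of them.

Yang, Lozano and Aravkin \cite{YLA} took this view. Their Theorem~1 bounds the error of any local minimum of a trimmed regularized M-estimator that satisfies a restricted strong convexity condition and an incoherence condition. Both conditions depend on the local minimum, and the second also depends on the outliers. For sparse LTS with $p$ Gaussian covariates, $k$ nonzero coefficients and a fixed set $B$ of outliers, the resulting bound has order
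\begin{equation}\label{eq:old}
\sqrt{k\log p/h}+\sqrt{|B|\log p/h}.
\end{equation}
Its constant and the required penalty grow with the largest corruption. If a constant fraction of the data is corrupted, \eqref{eq:old} diverges with $p$.

Other analyses allow unbounded outliers but need their fraction $\eps$ to be small. Bhatia, Jain and Kar \cite{BJK} prove that alternating minimization for LTS converges under adaptive response corruption when $\eps<1/65$; see also \cite{SS,PJL}. The closest work is that of Awasthi, Das, Kong and Sen \cite{ADKS}. For unpenalized LTS with $n\gtrsim p/\eps^2$ and $\eps$ below an unspecified constant, they show that stationary points have error $O(\eps\log(1/\eps))$. Chen, Koehler, Moitra and Yau \cite{CKMY} find the sharp breakdown point $1/3$ for a different local search, which selects its weights by a semidefinite program. Exact maximum bias curves are classical for global minimizers in fixed dimension \cite{MYZ,BZ}. To our knowledge, neither the worst-case bias nor the breakdown point of the \emph{local} minima of LTS was known, even without a penalty.

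We determine both, for trimmed regression estimators with a general loss and an arbitrary norm penalty. Theorem~\ref{thm:upper} confines all stationary points, under all corruptions at once, to a ball whose radius is given by a problem in one covariate. Theorem~\ref{thm:lower} shows that this radius cannot be reduced. For sparse LTS with a fixed trimming fraction, the second term of \eqref{eq:old} becomes $|B|/n$, with no dependence on $p$ or on the size of the outliers. If the positions of the outliers are chosen adaptively, the exact order is $\eps\sqrt{\log(1/\eps)}$, and $\eps=1/10$ can be tolerated. Our results concern the regression members of the family in \cite{YLA}; we do not treat graphical models.

Section~\ref{sec:setup} describes the estimators and the corruptions. Section~\ref{sec:main} states the two theorems and specializes them to LTS. The proofs are in the Appendix.

\section{A Framework for Trimmed Regression with Arbitrary Outliers}\label{sec:setup}

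\paragraph{The estimators.}
Fix a trimming fraction $\alpha\in(0,1)$. Let $h=\lfloor(1-\alpha)n\rfloor$ and $\Delta_h=\{w\in[0,1]^n:\sum_iw_i=h\}$. Given observations $(x_i',y_i')$, a loss $\ell$ and a norm $\R$ on $\mathbb{R}^p$, the program of \cite{YLA} is
\begin{equation}\label{eq:prog}
\minimize_{w\in\Delta_h,\ \R(\theta)\le\rho}\quad \frac1h\sum_{i=1}^nw_i\,\ell\big(\inner{x_i'}{\theta}-y_i'\big)+\lambda\R(\theta).
\end{equation}
A feasible pair $(\Lt,w)$ is \emph{stationary} if $w$ is optimal for $\Lt$, and $\Lt$ satisfies the first-order optimality condition with $w$ held fixed. This includes the local minima of \cite{YLA} and the fixed points of the alternating algorithm of \cite{ACG}.

\begin{enumerate}[label=\textbf{(A-\arabic*)},leftmargin=1.5cm]
\item \textbf{(Clean data)} The $x_i$ are i.i.d.\ $N(0,\Sigma)$ with $\Sigma\succ0$, and $y_i=\inner{x_i}{\theta^*}+\xi_i$. The $\xi_i$ are i.i.d., independent of the $x_i$, and have an arbitrary law.
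\item \textbf{(Loss)} The loss is even and continuously differentiable. On $(0,\infty)$ its score $\psi=\ell'$ is positive, has finitely many monotone pieces, and grows at most linearly.
\end{enumerate}
The squared, Huber and Cauchy losses all qualify.

\paragraph{The regularizer.}
Let $\nS v=(v^\top\Sigma v)^{1/2}$, let $\R^*$ be the dual norm, and put $\omega=\E\R^*(x_1)/\sqrt n$. Call $\theta$ \emph{$\Psi$-structured} if
\begin{equation}\label{eq:struct}
\R(\theta+v)-\R(\theta)\ge\R(v)-2\Psi\nS v\qquad\text{for all }v.
\end{equation}
For a decomposable norm \cite{NRWY}, the triangle inequality gives \eqref{eq:struct} on the model space, with $\Psi$ equal to the compatibility constant divided by $\lambda_{\min}(\Sigma)^{1/2}$. This covers the $\ell_1$, group and trace norms. The sorted $\ell_1$ norm, which is not decomposable, is covered as well. Fix a constant $K>0$.

\begin{enumerate}[label=\textbf{(A-\arabic*)},leftmargin=1.5cm,start=3]
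\item \textbf{(Structure)} The vector $\theta^*$ is $\Psi$-structured and $\R(\theta^*)\le\rho$. If $\psi$ is unbounded, then $\rho\omega\le K$.
\end{enumerate}
For the $\ell_1$ norm, the last requirement follows from condition (LTS4) of \cite{YLA}. For bounded scores we allow $\rho=\infty$. For a large constant $A$, our tuning condition is
\begin{equation}\label{eq:tune}
n\ge A,\qquad \lambda\ge A\omega,\qquad \lambda\Psi\le1/A.
\end{equation}
Both theorems also hold in the \emph{unpenalized case} $\lambda=0$, $\rho=\infty$, for every loss in (A-2). There we take $\R=\nS\cdot$ and $\Psi=1$, so that $\omega\le\sqrt{p/n}$. We replace \eqref{eq:tune} by $n\ge Ap$, and $\lambda\Psi$ in the error bound by $\sqrt{p/n}$.

\paragraph{The corruptions.}
A corruption is \emph{admissible} if $(x_i',y_i')=(x_i,y_i)$ outside a set $B$ with $|B|\le\eps n$, and
\begin{equation}\label{eq:lev}
\frac1n\sum_{i\in B}|\inner{x_i'-x_i}{v}|\le\mu\nS v+K\omega\R(v)\qquad\text{for all }v.
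\end{equation}
Here $\mu\ge0$ is a leverage budget, which is zero if only responses are changed. The corrupted responses are unrestricted, and all corrupted values may depend on the whole clean sample. In the model with \emph{fixed positions}, the set $B$ is nonrandom, as in the analysis of \cite{YLA}. In the model with \emph{adaptive positions}, $B$ may also depend on the sample, as in \cite{BJK,ADKS}. We write
\[
m(s)=s\quad\text{(fixed positions)},\qquad m(s)=s\sqrt{\log(e/s)}\quad\text{(adaptive positions)}.
\]

\section{Sharp Statistical Guarantees for All Stationary Points}\label{sec:main}

We first define the problem in one covariate. Let $Z\sim N(0,1)$ be independent of a noise variable $\xi$. At distance $r$ from $\theta^*$, a clean residual is distributed as $D=rZ-\xi$. For a threshold $q>0$ put
\[
\bpsi(q)=\max_{0\le t\le q}\psi(t),\qquad \chi_q(t)=\ind\{|t|\le q\},\qquad f_q(t)=\psi(t)\chi_q(t)/\bpsi(q).
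\]
An \emph{$\eps$-attack at radius $r$} consists of a threshold $q>0$, an event $O$ with $\P(O)\le\eps$, and random variables $W,S$ such that
\[
|S|\le W\le1,\qquad (W,S)=\big(\chi_q(D),f_q(D)\big)\ \text{ outside }O.
\]
Auxiliary randomness is allowed. For fixed positions we require $O$ to be independent of $(Z,\xi)$. The event $O$ marks the outliers, $W$ is the trimming weight, and $S$ is the normalized score. We call $\E W$ the \emph{mass} of the attack and $\E[SZ]$ its \emph{drift}. The drift is the normalized slope of the trimmed loss in the direction away from $\theta^*$. Define
\[
\A(\eps)=\{r>0:\text{some $\eps$-attack at radius $r$ has mass $1-\alpha$ and drift at most $\mu$}\}
\]
and $b(\eps)=\sup\A(\eps)$, with $\sup\emptyset=0$. The function $b$ is nondecreasing. It does not involve $n$, $p$, $\Sigma$ or $\R$.

To obtain rates that vanish with the contamination, we use one more condition. It requires no moments.
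\begin{enumerate}[label=\textbf{(N)},leftmargin=1.5cm]
\item The noise has a bounded even density $\nu$ that is strictly decreasing on $[0,\infty)$.
\end{enumerate}
Throughout, constants may depend on the loss, the noise law and the fixed numbers $\alpha,\eps,\eps',\mu,K,r_0$. They never depend on $n,p,\Sigma,\R,\theta^*$ or the corruption.

\begin{theorem}\label{thm:upper}
Assume (A-1)--(A-3). Fix $0<\eps<\min(\alpha,1-\alpha)$, $\eps'>\eps$ and $r_0>0$. There are constants $A,C$ such that, under \eqref{eq:tune} and with probability at least $1-1/n$, the following hold simultaneously for all admissible corruptions and all stationary points $(\Lt,w)$ of \eqref{eq:prog}.
\begin{enumerate}[label=(\alph*)]
\item The error $\nS{\Lt-\theta^*}$ lies in $[0,r_0]\cup\A(\eps')$. In particular,
\[
\nS{\Lt-\theta^*}\le\max\{r_0,\,b(\eps')\}.
\]
\item If (N) holds and $b(\eps')<\infty$, then
\[
\nS{\Lt-\theta^*}\le C\Big(\lambda\Psi+\sqrt{\tfrac{\log n}{n}}+m\big(\tfrac{|B|}{n}\big)+\mu_0\Big),
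\]
where $\mu_0\in[0,\mu]$ is any budget with which the corruption satisfies \eqref{eq:lev}.
\end{enumerate}
\end{theorem}

No curvature or incoherence condition is imposed. As in \cite{BJK,CKMY,ADKS}, we use the optimality of $w$: a retained outlier cannot have a larger residual than a discarded clean point. To exploit this without losing a constant factor, we transport each stationary point to an attack. The next theorem goes in the opposite direction.

\begin{theorem}\label{thm:lower}
Assume (A-1) and (A-2). Fix $0\le\eps'<\eps<1$ and $r\in\A(\eps')$. There are constants $r'\ge r$ and $A$, depending also on $r$, with $r'=r$ under (N), such that the following holds under \eqref{eq:tune}. Let $\theta$ be any feasible $\Psi$-structured vector with $\nS{\theta-\theta^*}=r'$. With probability at least $1-1/n$, some admissible corruption makes $\theta$ a stationary point of \eqref{eq:prog}, and a local minimum if $\ell$ is convex. For fixed positions, $B$ can be any prescribed set of size $\lfloor\eps n\rfloor$.
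\end{theorem}

Let $\mathrm{Err}_n$ be the supremum of $\nS{\Lt-\theta^*}$ over all admissible corruptions and all stationary points.

\begin{corollary}\label{cor:exact}
Consider a sequence of problems satisfying (A-1)--(A-3) with $n\to\infty$, $\lambda/\omega\to\infty$ and $\lambda\Psi\to0$. Suppose that for each $r>0$ there is eventually a feasible $\Psi$-structured vector at distance $r$ from $\theta^*$. If $0<\eps<\min(\alpha,1-\alpha)$ is a continuity point of $b$, viewed as a map into $[0,\infty]$, then $\mathrm{Err}_n\to b(\eps)$ in probability. For convex $\ell$, the same holds for the supremum over local minima.
\end{corollary}

Since $b$ is monotone, the continuity requirement excludes at most countably many $\eps$. We call $\eps^*=\inf\{\eps:b(\eps)=\infty\}$ the \emph{local breakdown point}. The next result describes $b$ for general losses.

\begin{proposition}\label{prop:b}
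Let $0<\eps<1-\alpha$.
\begin{enumerate}[label=(\roman*)]
\item Under (N), $b(\eps)\ge c\,(m(\eps)+\mu)$, where $c>0$ depends only on the loss and the noise law.
\item If $\psi$ is nondecreasing and $\sup_{t\ge1}\psi(2t)/\psi(t)<\infty$, then $b(\eps)<\infty$ for all small enough $\eps$ and $\mu$.
\item If $\psi(t)\to0$ as $t\to\infty$, then $b(\eps)=\infty$.
\item For adaptive positions and every loss, $b(\eps)=\infty$ if $\eps\ge\P(|Z|>\sqrt{2\log2})\approx0.239$.
\end{enumerate}
\end{proposition}

By (i), both contamination terms in Theorem~\ref{thm:upper}(b) have the right order for every loss, and some bound on leverage is necessary. Part (ii) covers the squared and Huber losses. By (iii), trimming does not protect a redescending score from distant stationary points. The constant and the attack in (iv) are those of Dwork, McSherry and Talwar \cite{DMT} for $\ell_1$ decoding.

\subsection{Sharp Guarantees for High-Dimensional Least Trimmed Squares}

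We now take $\ell(t)=t^2/2$ and $\mu=0$. Let $\phi$ be the standard normal density. Define $Q(s)$ by $\P(|Z|>Q(s))=s$, and let $\Gamma(t)=\E[Z^2;|Z|\le t]/t$.

\begin{corollary}\label{cor:lts}
Let $\xi\sim N(0,\sigma^2)$ with $\sigma\ge0$.
\begin{enumerate}[label=(\alph*)]
\item For fixed positions and $0<\eps<\min(\alpha,1-\alpha)$, put
\[
\gamma=\max_{0\le s\le1}\ \frac{2\eps\,\phi(Q(s))}{(1-\eps)\,\Gamma\big(Q\big(\frac{\alpha-\eps+\eps s}{1-\eps}\big)\big)}.
\]
Then $\A(\eps)=\{r>0:r\le\gamma\sqrt{r^2+\sigma^2}\}$. Hence
\[
b(\eps)=\frac{\sigma\gamma}{\sqrt{1-\gamma^2}}\quad\text{if }\gamma<1,\qquad b(\eps)=\infty\quad\text{if }\gamma\ge1.
\]
If $\alpha-\eps\ge0.05(1-\eps)$, the maximum is attained at $s=1$.
\item For adaptive positions, $\eps^*>1/10$ when $\alpha=0.105$, and $\eps^*<1/8$ whenever $1/8\le\alpha\le1/2$.
\end{enumerate}
\end{corollary}

\begin{corollary}\label{cor:sparse}
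Assume (A-1) and (N). Let $0<\eps<\min(\alpha,1-\alpha,\eps^*)$ and $p\ge n$. Suppose that $\|\theta^*\|_0\le k$ with $1\le k\le p$, that $\max_j\Sigma_{jj}\le1$, and that $\lambda_{\min}(\Sigma)\ge\kappa$. Take $\R=\|\cdot\|_1$ and $\bar\omega=\sqrt{2\log(2p)/n}$. There are constants $A,C$ such that, if $\lambda=A\bar\omega$, $\R(\theta^*)\le\rho\le K/\bar\omega$ and $n\ge Ck\log p/\kappa$, then with probability at least $1-1/n$ all stationary points under all admissible corruptions satisfy
\[
\nS{\Lt-\theta^*}\le C\Big(\sqrt{\tfrac{k\log p}{\kappa n}}+m\big(\tfrac{|B|}{n}\big)\Big).
\]
The same holds with $\log(ep/k)$ in place of $\log p$ if $\bar\omega=\sqrt{6/n}$ and $\R(v)=\sum_j\sqrt{\log(2p/j)}\,|v|_{(j)}$, where $|v|_{(1)}\ge\dots\ge|v|_{(p)}$.
\end{corollary}

\paragraph{Remarks.}
For the common choice $\alpha=1/4$, Corollary~\ref{cor:lts}(a) gives $\eps^*\approx0.201$, and $b(\eps)\approx3.32\,\sigma\eps$ for small $\eps$. For $\alpha=1/2$, which gives the global minimizer a breakdown point of $50\%$, it gives only $\eps^*\approx0.096$. At $\eps=0.218$ the term $s=1$ exceeds $1$ for every $\alpha\in(0.218,1/2]$. So with $22\%$ of outliers, no trimming fraction between $22\%$ and $50\%$ keeps all local minima bounded. The analysis of \cite{YLA} allows any fraction below one half. There is no conflict, because its constants depend on the size of the outliers.

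With adaptive positions and Gaussian design, we improve the term $\eps\log(1/\eps)$ of \cite{ADKS} to $\eps\sqrt{\log(1/\eps)}$ and allow $p\gg n$. We also raise the tolerated fraction from the $1/65$ of \cite{BJK} to $1/10$, although we give no iteration count. In the noiseless unpenalized case, every stationary point then equals $\theta^*$. Indeed, $\A(\eps')$ is empty for $\eps'$ near $1/10$, and rescaling the corruptions would push any nonzero error above $r_0$.

Convex methods are known to attain rates comparable to Corollary~\ref{cor:sparse} \cite{DT,Ch,Th}. What is new here is that every stationary point of a trimmed program does so. For randomly placed outliers, there is evidence that no efficient method improves on the order $\eps$ \cite{DGKPX}.

\paragraph{When the Trimming Fraction Equals the Contamination.}
The results of \cite{YLA} are stated for $h=n-|B|$ and are noted there to apply to smaller $h$. Theorem~\ref{thm:upper} needs a margin $\alpha>\eps$, except in part (a) for bounded scores, where the proof does not use it. A margin is in fact beneficial. If $\alpha=\eps$ is small, the term $s=1$ and Theorem~\ref{thm:lower} produce local minima at distance of order $\sigma\eps\sqrt{\log(1/\eps)}$, even for fixed positions. A fixed $\alpha$ gives order $\sigma\eps$.

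\section{Concluding Remarks}

Under Gaussian design, the worst local minimum of a trimmed regression estimator is governed by a problem in one covariate, whatever the penalty and the dimension. This yields the exact bias and breakdown point of the local minima. Our constant $A$ comes from a compactness argument and is not explicit. It would be useful to quantify it, to solve the adaptive variational problem for LTS in closed form, and to find analogues for generalized linear and graphical models.

\appendix
\section*{Appendix}

\section{Auxiliary Lemmas}

A \emph{unit} vector is one with $\nS u=1$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on $A$. We write $V(g;J)$ for the total variation of $g$ on an interval $J$, and $V(g)$ for its total variation on $\mathbb R$. By (A-2), $\sup_qV(f_q)<\infty$. If $X$ has a density bounded by $M$, then
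\begin{equation}\label{eq:var}
\E\,V(g;[X-a,X+a])\le M\int V(g;[t-a,t+a])\,dt=2aM\,V(g).
\end{equation}

The first lemma uses the standard symmetrization, contraction and Gaussian concentration inequalities \cite{BLM}.

\begin{lemma}\label{lem:lip}
Let $F_1,\dots,F_n:\mathbb R^2\to\mathbb R$ be measurable and $L$-Lipschitz in the first argument, with $|F_i(0,\cdot)|\le L$. For $t\ge1$, with probability at least $1-4e^{-t^2/2}$, all unit $u$ satisfy
\[
\Big|\frac1n\sum_i\big(F_i(\inner{x_i}{u},\xi_i)-\E F_i(Z,\xi)\big)\Big|\le L\Big(3\omega\R(u)+\frac{6t}{\sqrt n}\Big).
\]
\end{lemma}
\begin{proof}
Condition on the noise and put $G_i(s)=\E F_i(Z,s)$. For an integer $j\ge1$, let $X_j$ be the supremum of $n^{-1}\sum_i(F_i(\inner{x_i}{u},\xi_i)-G_i(\xi_i))$ over unit $u$ with $\omega\R(u)\le j/\sqrt n$; we skip any $j$ for which there is no such $u$. With independent random signs $\eta_i$, symmetrization and contraction give
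\[
\E X_j\le2L\,\E\sup_u\Big\langle\frac1n\sum_i\eta_ix_i,u\Big\rangle\le2Lj/\sqrt n.
\]
Also, $X_j$ is an $L/\sqrt n$-Lipschitz function of the standard Gaussian array $(\Sigma^{-1/2}x_i)_i$. Hence $X_j\le L(3j+t)/\sqrt n$ except with probability $e^{-(t+j)^2/2}$. These probabilities sum to at most $e^{-t^2/2}$. Taking $j=\lceil\sqrt n\,\omega\R(u)\rceil$ gives the bound $L(3\omega\R(u)+4t/\sqrt n)$. The same argument applies to $-F_i$. Finally $|G_i|\le2L$, so by Hoeffding's inequality $n^{-1}\sum_iG_i(\xi_i)$ is within $2Lt/\sqrt n$ of its mean, except with probability $2e^{-t^2/2}$.
\end{proof}

Uniform Wasserstein approximation of marginals is studied quantitatively in \cite{BM}. We need a qualitative version that also tracks the noise.

\begin{lemma}\label{lem:couple}
For every $\zeta\in(0,1)$ there are $\delta,c_\zeta>0$ such that, for large $n$, the following holds with probability at least $1-e^{-c_\zeta n}$. For each unit $u$ with $\omega\R(u)\le\delta$, a uniform index $I\in\{1,\dots,n\}$ can be coupled with $(Z,\xi)$ so that
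\[
\E\big[\,|\inner{x_I}{u}-Z|+\min(1,|\xi_I-\xi|)\,\big]\le\zeta^2,
\]
where the sample is held fixed. Given a nonrandom set $B$ of size $\lfloor\eps n\rfloor$, we can also make $(Z,\xi)$ independent of $\{I\in B\}$.
\end{lemma}
\begin{proof}
Consider the $1$-Wasserstein distance for the metric $|z-z'|+\min(1,|s-s'|)$ on pairs $(z,s)$. Convergence in this distance is equivalent to weak convergence together with convergence of the mean of $|z|$ \cite[Theorem~6.9]{V}. Weak convergence is determined by countably many bounded Lipschitz functions. Hence there are finitely many functions, taken from these and $|z|$, and a positive tolerance, with the following property. Any law whose integrals of these functions match those of $(Z,\xi)$ within the tolerance is within distance $\zeta^2/2$ of the law of $(Z,\xi)$. Apply Lemma~\ref{lem:lip} to each function, with $t$ a small multiple of $\sqrt n$. For the last claim, do this separately on $B$ and on its complement, and couple each of the two empirical laws with $(Z,\xi)$.
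\end{proof}

The next lemma uses a little extra contamination to correct small errors in mass and drift.

\begin{lemma}\label{lem:repair}
Let $\eps_1<\eps_2$ and $\eta=\min(\eps_2-\eps_1,1/2)$. There is $\iota=\iota(\eta,\alpha)>0$ with the following property. If an $\eps_1$-attack has mass within $\iota$ of $1-\alpha$ and drift within $\iota$ of a number $d$, then some $\eps_2$-attack at the same radius has mass $1-\alpha$ and drift $(1-\eta)d$.
\end{lemma}
\begin{proof}
Add to $O$ an independent event of probability $\eta$. On that event, replace $(W,S)$ by $(w_0,s_0\sign Z)$, where
\[
w_0=1-\alpha+\frac{1-\eta}{\eta}(1-\alpha-\E W),\qquad s_0=\frac{1-\eta}{\eta}\cdot\frac{d-\E[SZ]}{\E|Z|}.
\]
The new mass and drift are as claimed, and $|s_0|\le w_0\le1$ when $\iota$ is small.
\end{proof}

\begin{lemma}\label{lem:curv}
Under (N), $\E[f_q(rZ-\xi)Z]\ge0$ for all $q,r>0$. Given $0<q_0\le q_1$ and $r_1>0$, there is $c>0$ such that this expectation is at least $cr$ for $q\in[q_0,q_1]$ and $r\le r_1$.
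\end{lemma}
\begin{proof}
The expectation equals $\E[G(rZ)Z]$, where
\[
G(t)=\E f_q(t-\xi)=\int_0^\infty f_q(s)\,[\nu(s-t)-\nu(s+t)]\,ds.
\]
The function $G$ is odd, and the integrand is nonnegative for $t\ge0$. This proves the first claim. For $q\in[q_0,q_1]$ we have $f_q\ge c$ on $[q_0/2,q_0]$. So for $0\le t\le q_0/8$,
\[
G(t)\ge c\Big(\int_{q_0/2-t}^{q_0/2+t}\nu-\int_{q_0-t}^{q_0+t}\nu\Big)\ge2ct\,[\nu(5q_0/8)-\nu(7q_0/8)].
\]
Therefore $\E[G(rZ)Z]\ge cr\,\E[Z^2;|Z|\le q_0/(8r_1)]$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

We choose a small $\zeta$, then $\delta\le\zeta$ as in Lemma~\ref{lem:couple}, and then a large $A$. Take any admissible corruption and any stationary point with $\Lt\ne\theta^*$. Write $\Lt-\theta^*=ru$ with $r>0$ and $u$ a unit vector, and put
\[
z_i=\inner{x_i}{u},\qquad D_i=rz_i-\xi_i,\qquad D_i'=\inner{x_i'}{\Lt}-y_i',\qquad \tau=\omega\R(u).
\]
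Thus $D_i'=D_i$ for $i\notin B$. We work on the event that Lemma~\ref{lem:couple} applies, that at most $(\alpha-\eps)n/2$ of the $|\xi_i|$ exceed a suitable constant, and that
\begin{equation}\label{eq:l1}
\frac1n\sum_i|z_i|\le2+3\tau\qquad\text{for all unit }u.
\end{equation}
By Hoeffding's inequality and Lemma~\ref{lem:lip}, this event fails with probability exponentially small in $n$. It involves only the clean sample.

\paragraph{Step 1: the basic inequality.}
Let $q$ be the $h$-th smallest of the $|D_i'|$. Optimality of $w$ gives $w_i=1$ if $|D_i'|<q$, and $w_i=0$ if $|D_i'|>q$. Hence $|w_i\psi(D_i')|\le w_i\bpsi(q)$ for all $i$. The first-order condition tested at $\theta^*$, convexity of $\R$, and \eqref{eq:struct} give
\[
\frac1h\sum_iw_i\psi(D_i')\inner{x_i'}{ru}\le\lambda\big(\R(\theta^*)-\R(\Lt)\big)\le\lambda r\big(2\Psi-\R(u)\big).
\]
Using \eqref{eq:lev} to replace $x_i'$ by $x_i$, we obtain
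\begin{equation}\label{eq:basic}
\frac1n\sum_iw_i\psi(D_i')z_i+\frac hn\lambda\R(u)\le2\lambda\Psi+\bpsi(q)(\mu_0+K\tau).
\end{equation}
At least $\alpha n$ indices have $|D_i'|\ge q$. So at least $(\alpha-\eps)n/2$ indices have $r|z_i|\ge q-C$, and \eqref{eq:l1} yields
\begin{equation}\label{eq:qup}
q\le C(1+r+r\tau).
\end{equation}

\paragraph{Step 2: $\tau\le\delta$.}
In the unpenalized case $\tau=\omega\le A^{-1/2}$, which suffices. Otherwise, suppose that $\tau>\delta$. If $\psi$ is unbounded, then $r\tau=\omega\R(\Lt-\theta^*)\le2K$, so $r\le2K/\delta$, and \eqref{eq:qup} gives $\bpsi(q)\le C/\delta$. If $\psi$ is bounded, this last bound is immediate. Since $\lambda\R(u)\ge A\tau$, inequalities \eqref{eq:l1} and \eqref{eq:basic} give
\[
A\tau\le C(1+\tau)/\delta\le2C\tau/\delta^2.
\]
This is false for large $A$.

\paragraph{Step 3: proof of (a).}
Suppose that $r\ge r_0$ or that (N) holds. In either case $D=rZ-\xi$ has a density bounded by $C/(1+r)$. For this step only, enlarge $B$ to size $\lfloor\eps n\rfloor$, in a nonrandom way if the positions are fixed. Take the coupling of Lemma~\ref{lem:couple} and set $O=\{I\in B\}$. By Markov's inequality, $|D_I-D|\le\zeta(1+r)$ except with probability $\zeta$.

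Let $a=2\zeta(1+r)$. If $I\notin B$ and $|D_I-D|\le a/2$, then $w_I$ lies in the convex hull of the values of $\chi_q$ on $[D-a,D+a]$. This is also true for a tie $|D_I|=q$. By \eqref{eq:var},
\[
\E\big[|w_I-\chi_q(D)|;O^c\big]\le C\zeta.
\]
Consequently $\P(|D|\le q)\ge h/n-\eps-C\zeta\ge(1-\alpha-\eps)/2$. The density bound then gives $q\ge q_0$, for a constant $q_0>0$ that does not depend on $\zeta$.

We may therefore define $s_i=w_i\psi(D_i')/\bpsi(q)$, so that $|s_i|\le w_i$. The same argument with $f_q$ in place of $\chi_q$ gives $\E[|s_I-f_q(D)|;O^c]\le C\zeta$. Set $(W,S)=(w_I,s_I)$ on $O$, and $(W,S)=(\chi_q(D),f_q(D))$ outside $O$. This is an $\eps$-attack at radius $r$, and its mass is within $C\zeta+1/n$ of $1-\alpha$. By the Cauchy--Schwarz inequality and \eqref{eq:basic},
\[
\E[SZ]\le\E[s_Iz_I]+\E|z_I-Z|+\big(2\,\E|S-s_I|\big)^{1/2}\le\mu+K\delta+C/A+C\sqrt\zeta.
\]
For small $\zeta$ and large $A$, Lemma~\ref{lem:repair} applies with $d=\min(\E[SZ],\mu)$. It shows that $r\in\A(\eps')$, which proves (a).

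\paragraph{Step 4: proof of (b).}
We now know that $r\le r_1:=\max\{r_0,b(\eps')\}$ and $\tau\le1$. By Step 3 and \eqref{eq:qup}, $q_0\le q\le q_1$ for a constant $q_1$. We may assume $r\ge1/n$. Round $r$ down to $\hat r\in\{(1+1/n)^j/n:j\ge0\}$, and round $q$ down to $\hat q\in\{q_0+j/n:j\ge0\}$. There are at most $Cn^3$ possible pairs $(\hat r,\hat q)$. Define
\[
H(z,t)=z\,\psi(t)\chi_{\hat q}(t)-|z|\,\bpsi(q_1)\ind\{\hat q\le|t|\le\hat q+1/n\}.
\]
With $C_0=2\bpsi(q_1)$, the function $H$ is $C_0$-Lipschitz in $z$ and satisfies $|H(z,t)|\le C_0|z|$ and $V(H(z,\cdot))\le C|z|$. The description of $w$ in Step 1 gives
\begin{equation}\label{eq:H}
w_i\psi(D_i')z_i\ge H(z_i,D_i)-2C_0|z_i|\ind\{i\in B\}.
\end{equation}

Trimming makes $H$ discontinuous in $t$, so we pass to the classical Lipschitz (Pasch--Hausdorff) envelope. For a constant $L\ge2C_0$, let
\[
F(z,s)=\inf_{z'}\big\{H(z',\hat rz'-s)+L|z-z'|\big\}.
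\]
Then $F$ is $L$-Lipschitz in $z$ and $F(0,s)=0$. Choosing $z'=rz_i/\hat r$ shows that
\begin{equation}\label{eq:HF}
H(z_i,D_i)\ge F(z_i,\xi_i)-2L|z_i|/n.
\end{equation}

We claim that the envelope lowers the expectation by only $O(\hat r/L)$. The expression in braces is at least $H(z,\hat rz'-s)+L|z-z'|/2$. This is at least $H(z,\hat rz-s)$ when $|z-z'|>4C_0|z|/L$. With $t=\hat rz-s$ and $a=4C_0\hat r|z|/L$, it follows that
\[
F(z,s)\ge H(z,t)-V\big(H(z,\cdot);[t-a,t+a]\big).
\]
Apply \eqref{eq:var} to the noise conditionally on $Z$, and then use Lemma~\ref{lem:curv}:
\[
\E F(Z,\xi)\ge\E H(Z,\hat rZ-\xi)-\frac{C\hat r}{L}\ge c\hat r-\frac Cn-\frac{C\hat r}{L}.
\]
Here $c$ and $C$ do not depend on $L$. Fix $L$ so large that the right side is at least $c\hat r/2-C/n$.

Apply Lemma~\ref{lem:lip} to $F$, with $t=C\sqrt{\log n}$ and a union bound over $(\hat r,\hat q)$. Together with \eqref{eq:l1}, \eqref{eq:basic}, \eqref{eq:H} and \eqref{eq:HF}, this gives
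\begin{equation}\label{eq:final}
cr+\frac hn\lambda\R(u)\le C\Big(\lambda\Psi+\tau+\sqrt{\tfrac{\log n}{n}}+\mu_0+\frac1n\sum_{i\in B}|z_i|\Big).
\end{equation}

It remains to bound the last sum. For fixed positions, apply Lemma~\ref{lem:lip} to $|z|\ind\{i\in B\}$. For adaptive positions with $|B|=j\ge1$, let $a_j=\sqrt{2\log(n/j)}$. Then
\[
\sum_{i\in B}|z_i|\le ja_j+\sum_{i=1}^n(|z_i|-a_j)_+,\qquad \E(|Z|-a_j)_+\le2\phi(a_j)\le j/n,
\]
and we apply Lemma~\ref{lem:lip} with a union bound over $j$. In both models,
\[
\frac1n\sum_{i\in B}|z_i|\le C\Big(m\big(\tfrac{|B|}{n}\big)+\tau+\sqrt{\tfrac{\log n}{n}}\Big).
\]
For large $A$, the term $\lambda\R(u)\ge A\tau$ on the left of \eqref{eq:final} absorbs all multiples of $\tau$. In the unpenalized case we use $\tau\le\sqrt{p/n}$ instead. The total failure probability is at most $1/n$, and (b) follows. \qed

\section{Proof of Theorem \ref{thm:lower} and Corollary \ref{cor:exact}}

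\paragraph{Step 1: an attack with drift in $[-\mu,\mu]$.}
Fix $\eps''\in(\eps',\eps)$. We construct an $\eps''$-attack, at some radius $r'\ge r$, with mass $1-\alpha$ and drift $d\in[-\mu,\mu]$. Start from an attack that witnesses $r\in\A(\eps')$. We are done unless its drift is below $-\mu$, so suppose that it is.

Under (N), there is a second $\eps'$-attack with the same radius, threshold and mass, and with nonnegative drift. For fixed positions, set $S=0$ on $O$. For adaptive positions, let $\beta=1-\alpha-\P(|D|\le q)$, so that $|\beta|\le\eps'$. If $\beta\ge0$, take $O\subset\{|D|>q\}$ of probability $\beta$ and set $(W,S)=(1,0)$ there. If $\beta<0$, intersect $\{|D|\le q\}$ with an independent event to obtain $O$ of probability $-\beta$, and set $(W,S)=(0,0)$ there. In each case the drift is a nonnegative multiple of $\E[f_q(D)Z]$, which is nonnegative by Lemma~\ref{lem:curv}. Choosing between the two attacks with a suitably biased independent coin gives drift zero, with $r'=r$.

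For general noise, take $\iota$ from Lemma~\ref{lem:repair} for the pair $(\eps',\eps'')$. Intersect $O$ with an independent event of probability slightly less than one, so that the drift stays negative and the mass moves by at most $\iota$. The map $(r',q)\mapsto\P(O^c,|r'Z-\xi|\le q)$ is now continuous, and it increases strictly in $q$ from $0$ to $\P(O^c)$. We can therefore increase $r'$ from $r$, keep $(W,S)$ unchanged on $O$, and vary $q$ continuously so that the mass is preserved. The drift is continuous along this path by dominated convergence. The contribution of $O^c$ to it is at least $-\E[|Z|;|\xi|\ge r'|Z|]$, which exceeds $-\iota$ for large $r'$. At such an $r'$, shrink $S$ on $O$ continuously to zero. The drift starts negative and ends above $-\iota$, so at some point it lies in $[-\iota,\iota]$. Apply Lemma~\ref{lem:repair} at that point with $d=0$.

We may also assume $W\in\{0,1\}$. To arrange this, replace $(W,S)$ on $O$ by $(1,S/W)$ with probability $W$, and by $(0,0)$ otherwise.

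\paragraph{Step 2: sampling the attack.}
Write $\theta-\theta^*=r'u$ and $z_i=\inner{x_i}{u}$. Let $\eta=(\eps-\eps'')/2$, and reserve the indices $J=\{1,\dots,\lfloor\eta n\rfloor\}$. Independently for each $i\notin J$, draw $(o_i,w_i,s_i)$ from the conditional law of $(\ind_O,W,S)$ given $(Z,\xi)=(z_i,\xi_i)$. We corrupt the set $M=J\cup\{i:o_i=1\}$. By Hoeffding's inequality, except with exponentially small probability,
\[
|M|\le\eps n\qquad\text{and}\qquad N:=h-\sum_{i\notin J}w_i\in\big[(1-\alpha)|J|/2,\ |J|\big].
\]
For fixed positions, $M$ is independent of the i.i.d.\ clean sample. Relabelling the observations then places $M$ inside the prescribed $B$ without changing the law of the sample.

On $J$, set $w_i=\ind\{i\le N\}$, so that $w\in\Delta_h$. Let $J_0=\{2,\dots,\lfloor(1-\alpha)|J|/2\rfloor\}$. The scores $s_i\in[-1,1]$ for $i\in J_0$ will be chosen in Step 3. Put $s_1=1$, and $s_i=0$ on the rest of $J$. We change a single covariate,
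\[
x_1'=x_1-(n-|J|)\,d\,\Sigma u.
\]
Since $|d|\le\mu$, this satisfies \eqref{eq:lev}.

For $i\in M$ with $w_i=1$, choose $y_i'$ so that the residual $D_i'$ at $\theta$ satisfies $|D_i'|\le q$ and $\psi(D_i')=\bpsi(q)s_i$. This is possible because $\psi$ is odd and continuous. For $i\in M$ with $w_i=0$, make $D_i'=2q$. Every retained residual is now at most $q$ in absolute value, and every discarded residual is larger. Thus $w$ is the optimal weight vector throughout a neighborhood of $\theta$.

\paragraph{Step 3: exact stationarity.}
Let $\bar\lambda=h\lambda/(n\bpsi(q))$ and $g=n^{-1}\sum_{i\notin J_0}s_ix_i'$. It suffices to show that zero belongs to the compact convex set
\[
\mathcal C=g+\Big\{\frac1n\sum_{i\in J_0}s_ix_i:|s_i|\le1\Big\}+\bar\lambda\,\partial\R(\theta).
\]
By separation, this holds if the support function of $\mathcal C$ is nonnegative. By \eqref{eq:struct}, the directional derivative of $\R$ at $\theta$ along a unit vector $v$ is at least $\R(v)-2\Psi$. So the support function at $v$ is at least
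\begin{equation}\label{eq:supp}
\inner gv+\frac1n\sum_{i\in J_0}|\inner{x_i}{v}|+\bar\lambda\big(\R(v)-2\Psi\big).
\end{equation}

Fix a constant $\zeta>0$ such that $4\zeta\le|J_0|\,\E|Z|/n$ for large $n$. Take fresh standard normal variables $\hat z_i$ and put $\hat x_i=x_i+(\hat z_i-z_i)\Sigma u$. Since $x_i-z_i\Sigma u$ is independent of $z_i$, the $\hat x_i$ are i.i.d.\ $N(0,\Sigma)$ and independent of $(s_i)_{i\notin J_0}$. Moreover,
\[
g=\frac1n\sum_{i\notin J_0}s_i\hat x_i+a\,\Sigma u,\qquad a=\frac1n\sum_{i\notin J_0}s_i(z_i-\hat z_i)-\Big(1-\frac{|J|}{n}\Big)d.
\]
The scalar $a$ is a centered average of independent sub-Gaussian variables. So $|a|\le\zeta$ except with exponentially small probability. Apply Lemma~\ref{lem:lip} with $t=\zeta\sqrt n/6$ twice: to the $\hat x_i$ and the functions $s_iz\ind\{i\notin J_0\}$, conditionally on the scores, and to the $x_i$ and the functions $|z|\ind\{i\in J_0\}$. For all unit $v$ we obtain
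\[
\inner gv\ge-3\omega\R(v)-2\zeta,\qquad \frac1n\sum_{i\in J_0}|\inner{x_i}{v}|\ge3\zeta-3\omega\R(v).
\]
Hence \eqref{eq:supp} is at least $\zeta+(\bar\lambda-6\omega)\R(v)-2\bar\lambda\Psi$. Under \eqref{eq:tune} this is nonnegative for large $A$. In the unpenalized case it equals $\zeta-6\omega$, which is also nonnegative for large $A$.

Thus $(\theta,w)$ is stationary for some choice of the scores on $J_0$. If $\ell$ is convex, $\theta$ minimizes the objective for this $w$. Since $w$ is optimal near $\theta$, the pair is a local minimum jointly in both variables. \qed

\paragraph{Proof of Corollary \ref{cor:exact}.}
If $b'>b(\eps)$, choose $\eps'>\eps$ with $b(\eps')<b'$, and apply Theorem~\ref{thm:upper}(a) with $r_0=b'$. If $0\le b'<b(\eps)$, choose $\eps'<\eps$ and $r\in\A(\eps')$ with $r>b'$, and apply Theorem~\ref{thm:lower}. In both cases \eqref{eq:tune} holds eventually. \qed

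\section{Proof of Proposition \ref{prop:b}}

We use the following \emph{greedy attack}. For fixed positions, let $O$ be an independent event of probability $\eps$. For adaptive positions, let $O=\{|Z|>Q(\eps)\}$. Set $(W,S)=(1,-\sign Z)$ on $O$, and choose $q$ so that $\P(O^c,|D|\le q)=1-\alpha-\eps$. The mass is $1-\alpha$ and the drift is
\begin{equation}\label{eq:greedy}
\E[f_q(D)Z;O^c]-\E[|Z|;O],\qquad\text{where }\E[|Z|;O]\ge c\,m(\eps)
\end{equation}
for a universal constant $c>0$.

(i) The function $t\mapsto\E f_q(t-\xi)$ is odd, and by \eqref{eq:var} it is Lipschitz uniformly in $q$. So the first term of \eqref{eq:greedy} is at most $Cr$. The drift is therefore at most $\mu$ whenever $Cr\le c\,m(\eps)+\mu$.

(ii) Let $\eps\le\min(\alpha,1-\alpha)/2$. Any attack of mass $1-\alpha$ satisfies $|\P(|D|\le q)-(1-\alpha)|\le\eps$. Since $D/r\to Z$, the ratio $q/r$ lies in a fixed compact subset of $(0,\infty)$ for large $r$. Now $f_q\ge c$ on $[q/2,q]$, and $f_q(D)Z\ge0$ outside the event $\{|\xi|\ge r|Z|\}$, whose probability tends to zero. Hence $\E[f_q(D)Z]\ge c'$ for all large $r$, with $c'>0$ independent of $\eps$ and $\mu$. The drift is at least $c'-2\E[|Z|;O]\ge c'-2\sqrt\eps$. This exceeds $\mu$ when $\eps$ and $\mu$ are small.

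(iii) In the greedy attack, $q\to\infty$ as $r\to\infty$. The first term of \eqref{eq:greedy} is at most $\E|\psi(D)Z|/\bpsi(q)$, which tends to zero. So $\A(\eps)$ contains all large $r$.

(iv) For every $r$, the drift \eqref{eq:greedy} is at most $\E|Z|-2\E[|Z|;O]=2\phi(0)-4\phi(Q(\eps))$. This is nonpositive when $Q(\eps)\le\sqrt{2\log2}$. \qed

\section{Proof of Corollaries \ref{cor:lts} and \ref{cor:sparse} (Results for LTS)}

We first note that $\Gamma$ is increasing on $(0,2]$. Indeed, the function $t^2\Gamma'(t)=2t^3\phi(t)-\E[Z^2;|Z|\le t]$ vanishes at $0$, has derivative $2t^2(2-t^2)\phi(t)$, and is positive at $t=2$.

Let $U=D/\sqrt{r^2+\sigma^2}$, which is standard normal, and let $t=q/\sqrt{r^2+\sigma^2}$. Then
\[
f_q(D)=\frac Ut\,\ind\{|U|\le t\},\qquad \E[Z\mid U]=\frac{rU}{\sqrt{r^2+\sigma^2}}.
\]
We will also use the following rearrangement fact. Among weights $W\in[0,1]$ with mean $s$, the largest value of $\E[W|Z|]$ is $\E[|Z|;|Z|>Q(s)]=2\phi(Q(s))$.

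\paragraph{Corollary \ref{cor:lts}(a).}
Enlarging $O$ by an independent event, we may assume $\P(O)=\eps$. Let $s=\E[W\mid O]$. The mass equals $1-\alpha$ exactly when $t=Q\big(\frac{\alpha-\eps+\eps s}{1-\eps}\big)$. For given $s$, the smallest possible drift is
\[
(1-\eps)\frac{r}{\sqrt{r^2+\sigma^2}}\,\Gamma(t)-2\eps\,\phi(Q(s)).
\]
It is attained by $W=\ind\{|Z|>Q(s)\}$ and $S=-W\sign Z$ on $O$. This gives the formula for $\A(\eps)$. If $\alpha-\eps\ge0.05(1-\eps)$, then $t\le Q(0.05)<2$ for all $s$. The numerator in the definition of $\gamma$ then increases with $s$, and the denominator decreases.

\paragraph{Corollary \ref{cor:lts}(b).}
Let $\eps<\min(\alpha,1-\alpha)$ with $Q(\eps)\ge1$. Consider an attack of mass $1-\alpha$, and put $\beta=\E[W;O]\le\eps$. Then
\[
\P(O^c,|U|\le t)\ge1-\alpha-\eps,\qquad \P(O^c,|U|>t)\ge\alpha-\eps+\beta.
\]
The second inequality gives $t\le Q(\beta)$ and $t\le Q(\alpha-\eps)$. Since $x\phi(x)$ decreases for $x\ge1$,
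\[
t\,\E[SU]\ge\E[U^2;|U|\le Q(\alpha+\eps)]-2t\phi(Q(\beta))\ge\E[U^2;|U|\le Q(\alpha+\eps)]-2Q(\eps)\phi(Q(\eps)).
\]
At $\alpha=0.105$ and $\eps=0.1$, the first term on the right exceeds $0.341$ and the subtracted term is below $0.340$. So for slightly larger $\eps$, the quantity $\E[SU]$ is still bounded below by a positive constant, uniformly over attacks and radii. Since $\E|Z-U|\to0$ as $r\to\infty$, the drift is positive for all large $r$, and for all $r$ if $\sigma=0$. Hence $\eps^*>1/10$.

For the other bound, the drift of the greedy attack converges to $\Gamma(Q(\alpha+\eps))-2\phi(Q(\eps))$ as $r\to\infty$. For $\eps=1/8\le\alpha\le1/2$,
\[
\Gamma(Q(\alpha+\eps))\le\Gamma(Q(1/4))<0.241<0.245<2\phi(Q(1/8)).
\]
The limit is negative, and it remains so for slightly smaller $\eps$. Hence $\eps^*<1/8$. \qed

\paragraph{Corollary \ref{cor:sparse}.}
We apply Theorem~\ref{thm:upper}(b) with $\eps'\in(\eps,\eps^*)$. For the $\ell_1$ norm, $\omega\le\bar\omega$ by the Gaussian maximal inequality, and $\Psi=\sqrt{k/\kappa}$.

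For the sorted norm we follow \cite{BLT}. Let $a_j=\sqrt{\log(2p/j)}$. Assigning the $k$ largest weights to a set of $k$ coordinates that contains the support of $\theta^*$, in decreasing order of $|\theta^*_j|$, gives
\[
\R(\theta^*+v)\ge\R(\theta^*)-\sum_{j\le k}a_j|v|_{(j)}+\sum_{j>k}a_j|v|_{(j)}.
\]
Since $\sum_{j\le k}a_j^2\le k\log(2ep/k)$, condition \eqref{eq:struct} holds with $\Psi^2=k\log(2ep/k)/\kappa$. For $x\sim N(0,\Sigma)$, let $Y=p^{-1}\sum_je^{x_j^2/4}$. Then $Y\ge1$, $\E Y\le\sqrt2$, and $|x|_{(j)}^2\le4\log(p/j)+4\log Y$. Hence
\[
\E\,\R^*(x)^2\le\E\max_j\frac{|x|_{(j)}^2}{a_j^2}\le4+\frac{4\log\E Y}{\log2}\le6,
\]
so $\omega\le\bar\omega$. For both norms, the sample size condition gives \eqref{eq:tune}. The term $\sqrt{\log n/n}$ is absorbed because $p\ge n$ and $\kappa\le1$. \qed

\end{document}
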